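\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{Faster Algorithms and Matching Hardness\\ for MILPs with Small Treedepth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Brand, Kouteck\'y and Ordyniak proved that mixed integer linear programs (MILPs) are fixed-parameter tractable in the largest coefficient $a$ and the primal or dual treedepth $d$ of the constraint matrix. Even with the best current algorithms for integer programs, their method is triple-exponential in the dual and quadruple-exponential in the primal treedepth.

We solve both cases in near-linear time with parameter dependence $2^{\Oh((3a)^{2^{d-2}})}$. The key is that few primes can divide the denominators of an inverse submatrix. We obtain the same dependence for a strictly larger class, in which continuous parts with bounded minors may have any size and any treedepth.

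We also show that, for every fixed $d\ge2$, the exponent $2^{d-2}$ cannot be lowered without solving \textsc{3-Sat} in subexponential time, and that our bound on denominators is unconditionally tight. In particular, MILP is strongly NP-hard at dual treedepth two, although pure integer programs of fixed dual treedepth are solvable in time polynomial in $a$.
\end{abstract}

\section{Introduction}
Integer linear programming (ILP) is NP-hard, and much work has gone into finding classes on which it is easy. The classical example is that of few variables~\cite{Lenstra}. A more recent one is that of matrices with small coefficients and small treedepth~\cite{KLO,EHKKLO}. It covers $n$-fold, tree-fold, 2-stage and multi-stage stochastic programs, and its complexity has been studied in detail~\cite{KPW,CEHRW,CEPVW,KR,HKKLL}.

A problem is \emph{fixed-parameter tractable} (FPT) in a parameter $k$ if each instance $I$ can be solved in time $f(k)\poly(|I|)$ for a computable $f$. The \emph{primal graph} $G_P(A)$ of a matrix $A$ has the columns as vertices, two of them being adjacent if they have non-zero entries in a common row. The \emph{dual graph} is $G_D(A)=G_P(A^\intercal)$. We write $\td_P(A)$ and $\td_D(A)$ for their treedepths. Our subject is the mixed problem
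\begin{equation}\label{MILP}
\min\{cx \mid Ax=b,\ l\le x\le u,\ x\in\Z^{n-q}\times\R^{q}\}, \tag{MILP}
\end{equation}
where $A\in\Z^{m\times n}$ and $b,c,l,u$ are integral.

The main theorem of Brand, Kouteck\'y and Ordyniak~\cite{BKO} says that \eqref{MILP} is FPT in $a=\|A\|_\infty$ and $d=\min\{\td_P(A),\td_D(A)\}$. They bound the denominators in the inverses of submatrices of $A$, scale by a common multiple of all numbers up to this bound, and solve the resulting ILP. The coefficients grow exponentially in this process. One would like to know how much of this loss is necessary. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $a\ge1$ and $d\ge2$. If $\|A\|_\infty\le a$ and $\min\{\td_P(A),\td_D(A)\}\le d$, then \eqref{MILP} can be solved with
$2^{\Oh((3a)^{2^{d-2}})}\cdot(n+m)^{1+o(1)}$
arithmetic operations.
\end{theorem}

For comparison, equip the method of~\cite{BKO} with the best tools known to us: the denominator bound $(2a+1)^{2^d-1}$ implied by~\cite{KPW}, and the ILP algorithms of~\cite{CEHRW,KR}. For fixed $d$, the dependence on $a$ is then as follows.
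\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
 & \cite{BKO} with \cite{KPW,CEHRW,KR} & Theorem~\ref{thm:main}\\\hline
dual treedepth $d$ & $2^{\Oh(a^{2^d-1})}$ & $2^{\Oh(a^{2^{d-2}})}$\\
primal treedepth $d$ & $2^{2^{\Oh(a^{2^d-1})}}$ & $2^{\Oh(a^{2^{d-2}})}$
\end{tabular}
\end{center}

The gain comes from looking at the prime factors of the denominators. We show that all of them are small, apart from those in a single factor, which we can guess.

\begin{theorem}\label{thm:frac}
Let $M=(2a)^{2^{d-2}}$. There is an integer $\Lambda=2^{\Oh(M)}$, depending only on $M$, with the following property. Every feasible instance with $\|A\|_\infty\le a$ whose primal or dual graph is connected and of treedepth at most $d$ has an optimum $x$ such that $\delta\Lambda x$ is integral for some positive integer $\delta\le M^2$. In the primal case, moreover, each entry of $x$ has denominator at most $M^4$.
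\end{theorem}

In the dual case we then scale as in~\cite{BKO}. In the primal case we avoid scaling, and derive a proximity bound from the same analysis.

A matrix is \emph{$n$-fold} with parameters $r,s$ if deleting $r$ \emph{linking} rows leaves a block diagonal matrix with at most $s$ rows per block. The blocks may differ. The transpose of such a matrix is \emph{2-stage stochastic}. For these classes the exponent of $a$ does not depend on $r$.

\begin{corollary}\label{cor:block}
For fixed $r,s\ge1$, $n$-fold and 2-stage stochastic MILPs can be solved with $2^{\Oh(a^s)}(n+m)^{1+o(1)}$ arithmetic operations.
\end{corollary}

We also enlarge the tractable class. The last remark of~\cite{BKO} asks for a generalization that restricts the interaction between integer and continuous variables, and points to the torso-width of~\cite{GOR}. We give one for both graphs.

A \emph{primal core} is a set $X$ of columns that contains all integer columns. A \emph{dual core} is a set $X$ of rows that contains every row in which an integer variable occurs. Let $G$ be $G_P(A)$ or $G_D(A)$, respectively. The \emph{torso} arises from $G[X]$ by making the neighborhood of each component $C$ of $G-X$ a clique. The \emph{piece} $A_C$ consists of the rows (primal case) or columns (dual case) of $A$ that have a non-zero entry in $C$. We call $X$ an \emph{$(a,d)$-core} if the torso has treedepth at most $d$, and all entries of $A$ and all minors of the pieces have absolute value at most $a$.

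\begin{theorem}\label{thm:core}
Given a primal or dual $(a,d)$-core with $d\ge2$, an instance $I$ of \eqref{MILP} can be solved in time $2^{\Oh((3a)^{2^{d-2}})}\poly(|I|)$.
\end{theorem}

Taking all columns or all rows as the core gives the class of~\cite{BKO}. In general a piece may be, for instance, an arbitrary flow network, so neither graph of $A$ needs to have bounded treewidth.

Finally, we turn to the limits of these results. The size of $\Lambda$ is best possible for every fixed $d$.

\begin{lemma}\label{lem:highfrac}
For all $a,d\ge2$ there is a linear program with $\|A\|_\infty\le a$ and $\td_D(A)\le d$ whose only feasible solution has an entry with denominator $2^{\Omega(a^{2^{d-2}})}$.
\end{lemma}

So in the dual case, bounds polynomial in $a$, like the one stated for $n$-fold matrices in~\cite{BKO}, hold for inverses but not for solutions. This does not affect the FPT result of~\cite{BKO}. The running time is matched by a reduction.

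\begin{theorem}\label{thm:hard}
Fix $s\ge1$. \textsc{3-Sat} with $k$ clauses reduces in polynomial time to $n$-fold MILP with one linking row, $s$ rows per block and $\td_D(A)\le2+\lceil\log_2s\rceil$, where all input numbers have absolute value at most $a$ and $a^s=\Oh(k)$.
\end{theorem}

Taking $s=2^{d-2}$ gives three consequences.
\begin{enumerate}
\item MILP is strongly NP-hard for $\td_D(A)=2$. In contrast, ILP takes time polynomial in $a$ for every fixed dual treedepth (Proposition~\ref{prop:ilp}).
\item A dependence of $2^{(2a)^{o(2^d)}}$ in Theorem~\ref{thm:main} would put NP in $\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$.
\item A dependence of $2^{o(a^{2^{d-2}})}$ for a single $d\ge2$ would solve \textsc{3-Sat} in time $2^{o(k)}$. Lowering the exponent of $a$ to $(1-\varepsilon)2^{d-2}$ would solve it in time $2^{\Oh(k^{1-\varepsilon})}$.
\end{enumerate}
The Exponential Time Hypothesis (ETH) excludes time $2^{o(k)}$. A refutation of the ETH has recently been claimed, as reported in~\cite{DRW}. None of our statements assumes it. Our reduction concerns the dual treedepth, and we leave open whether $2^{d-2}$ is also the right exponent for the primal treedepth alone.

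\subsection*{Related Work}
The closest work after~\cite{BKO} is that of Brand et al.~\cite{BKLO}. They show that fractional bounds or separable convex objectives make $n$-fold mixed programs NP-hard and 2-stage stochastic ones W[1]-hard. Our hard instances have small integral data and a linear objective. Mixed programs with few rows are treated in~\cite{BKLO,JOS}. The recent FPT algorithms for 4-block programs~\cite{KLL,JOW} concern the pure integer case.

Knop, Pilipczuk and Wrochna~\cite{KPW} bound Graver elements in terms of the dual treedepth. Their result implies part~(i) of Lemma~\ref{lem:inverse} with $2a+1$ in place of $2a$; our addition is part~(ii). Our primal algorithm follows the scheme of Cslovjecsek et al.~\cite{CEPVW}, which solves the relaxation and branches near its optimum. The proximity bounds in~\cite{CEPVW,KR} rest on variants of a lemma of Klein and have larger exponents; we do not use that lemma. Hunkenschr\"oder et al.~\cite{HKKLL} prove an ETH-based triple-exponential lower bound for multi-stage ILP.

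Our reduction uses two known devices. Wojtczak~\cite{Wojtczak} used distinct prime denominators to show that \textsc{Subset Sum} with rational weights is strongly NP-hard. Chains of equations that encode large coefficients appear in~\cite{KPW,HKKLL}. The exact exponent comes from a new gadget that switches between two denominators without using extra rows.

\section{Preliminaries}
Let $[n]=\{1,\dots,n\}$. Vectors $g,y$ are \emph{sign-compatible} if $g_iy_i\ge0$ for all $i$. We write $g\sqsubseteq y$ if also $|g_i|\le|y_i|$ for all $i$. A set of rows \emph{meets} a column if the column is non-zero in one of these rows. Matrices are given as lists of their non-zero entries.

We use Chebyshev's estimates $\pi(x)=\Oh(x/\log x)$ and $\pi(x)-\pi(x/2)=\Omega(x/\log x)$ for the prime counting function. Throughout,
\[
M=(2a)^{2^{d-2}},\qquad \Lambda=\prod_{p\le M\text{ prime}}p^{\lfloor\log_pM^4\rfloor}\le M^{4\pi(M)}=2^{\Oh(M)}.
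\]
Every number in $[M^4]$ with no prime factor above $M$ divides $\Lambda$. Since $4^dM=\Oh((3a)^{2^{d-2}})$, it suffices to achieve a parameter dependence of $2^{\Oh(4^dM)}$.

\subsection{Scaling and Known Algorithms}
Split $A=(A_\Z\ A_\R)$ into its integer and continuous columns. To \emph{scale by $N$}, as in~\cite{BKO}, we replace each continuous variable $x_j$ by $x_j/N$ and multiply the constraints and the objective by $N$. The new matrix is $(NA_\Z\ A_\R)$, which has the same graphs as $A$. The integral solutions of the scaled instance correspond to the solutions $x$ of \eqref{MILP} with $Nx$ integral.

\begin{proposition}[\cite{CEHRW}]\label{prop:ilp}
An ILP with $n$ variables, dual treedepth $d$ and coefficients of absolute value at most $\Delta$ can be solved by a strongly polynomial algorithm with $2^{\Oh(d2^d)}\Delta^{\Oh(2^d)}n^{1+o(1)}$ arithmetic operations.
\end{proposition}

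\begin{proposition}[{\cite[Lemma 3.3]{CEPVW}}]\label{prop:lp}
A linear program $\min\{cx\mid Ax=b,\ x\ge0\}$ with $m$ rows and primal treedepth $d$ can be solved with $m\log^{\Oh(2^d)}m$ arithmetic operations.
\end{proposition}

The next statement combines the Graver bound of~\cite{KPW} with the integer Carath\'eodory theorem~\cite{CFS}.

\begin{proposition}\label{prop:graver}
Let $A$ be an integral matrix with $n$ columns and $\td_D(A)\le d$. Every integral $y\in\ker A$ is a positive integer combination of at most $2n$ integral vectors $g\in\ker A$ with $g\sqsubseteq y$ and $\|g\|_1\le(2\|A\|_\infty+1)^{2^d-1}$.
\end{proposition}

\subsection{Treedepth Decompositions}
A \emph{$\td$-decomposition} of a graph is a rooted tree on its vertices such that every edge of the graph joins a vertex to one of its ancestors. Every clique then lies on a root-leaf path. The \emph{height} is the largest number of vertices on such a path. The \emph{treedepth} of a connected graph is the least height of a $\td$-decomposition; in general it is the maximum over the components.

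An instance splits along the components of either graph, so we may assume that the relevant graph is connected. A decomposition of height at most $d$, if there is one, can be found in time $2^{\Oh(d^2)}$ per vertex~\cite{RRSS}.

\begin{definition}
An \emph{$(a,d)$-matrix} is an integral matrix $A$ with $\|A\|_\infty\le a$ such that $G_D(A)$ has a $\td$-decomposition of height at most $d$.
\end{definition}

If a vertex set induces a connected subgraph, then the ancestor relation restricted to it is again a rooted tree. Its height is at most $d$, and at most $d-1$ if the set avoids the root.

\section{Denominators of Bounded-Treedepth Matrices}
We first bound the minors of matrices in which every set of rows has a spare column.

\begin{lemma}\label{lem:count}
Let $e\in\{0,1\}$, and let $C$ be an $(a,h)$-matrix with $k$ rows and $k+e$ columns, none of them zero. Suppose that every non-empty proper subset $S$ of the rows meets more than $|S|$ columns. Then the absolute values of the $k\times k$ minors of $C$ sum to at most $(2a)^{2^{h-1}}$ if $e=0$, and to at most $(2a)^{2^h-1}$ if $e=1$.
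\end{lemma}
\begin{proof}
For a row $v$, let $F_v$ consist of $v$ and its descendants in the decomposition. Define $\sigma(v)$ so that $F_v$ meets exactly $|F_v|+\sigma(v)$ columns. Then $\sigma=e$ at the root and $\sigma\ge1$ elsewhere. The subtrees of distinct children of $v$ meet disjoint sets of columns, so
\[
\sum_{w\text{ child of }v}\sigma(w)\le\sigma(v)+1 .
\]
Let $\sigma_i$ be the sum of $\sigma$ over level $i$. We get $\sigma_1=e$, $\sigma_2\le e+1$, and $\sigma_{i+1}\le2\sigma_i$ for $i\ge2$. Hence
\[
\Sigma:=\sum_v\sigma(v)\le e+(e+1)(2^{h-1}-1)\qquad\text{and}\qquad k\le\Sigma+1-e .
\]
Thus both $\Sigma$ and $k$ are at most $2^{h-1}$ if $e=0$, and at most $2^h-1$ if $e=1$.

A non-zero term in the Leibniz expansion of a $k\times k$ minor assigns distinct columns to the rows, using only non-zero entries. Choose these columns from the leaves upwards. When $v$ is reached, its descendants have used $|F_v|-1$ of the columns met by $F_v$. So at most $\sigma(v)+1\le2^{\sigma(v)}$ choices remain. All minors together therefore have at most $2^\Sigma$ non-zero terms, each of absolute value at most $a^k$. \qed
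\end{proof}

We apply this to the block triangular form of Dulmage and Mendelsohn~\cite{DM}. Only one of its diagonal blocks can contain the root.

\begin{lemma}\label{lem:inverse}
Let $B$ be an invertible submatrix of an $(a,d)$-matrix.
\begin{enumerate}
\item[(i)] Each column of $B^{-1}$ has $\ell_1$-norm at most $M^4$, and its entries have a common denominator of at most $M^4$.
\item[(ii)] There is a $\delta\in[M^2]$ such that $\delta\Lambda B^{-1}$ is integral.
\end{enumerate}
\end{lemma}
\begin{proof}
Permute the columns so that the diagonal of $B$ has no zero, and index each column by its diagonal row. Form a digraph on the rows with an arc $j\to i$ whenever $i\ne j$ and $B_{ij}\ne0$. The ends of an arc are adjacent in the dual graph. Write $B[R]$ for the principal submatrix on $R$. In $B[R]$, a set $S$ of rows meets the columns in $S$, and also the tail of every arc that enters $S$ from $R\setminus S$.

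Let $R$ be a strong component. Every non-empty proper subset of $R$ is entered by such an arc, so Lemma~\ref{lem:count} applies with $e=0$. It gives
\begin{equation}\label{eq:strong}
|\det B[R]|\le M^2,\qquad\text{and}\qquad|\det B[R]|\le M\ \text{ if $R$ avoids the root.}
\end{equation}
Let $\delta=|\det B[R_0]|$ for the strong component $R_0$ containing the root. If the root is not a row of $B$, let $\delta=1$. Since $\det B$ is the product of the determinants of the strong components, $\delta\in[M^2]$.

Now fix $j$, and let $R$ be the set of vertices reachable from $j$. The columns in $R$ vanish outside the rows in $R$. Hence $B[R]$ is invertible, and $B^{-1}e_j$ is $B[R]^{-1}e_j$ padded with zeros. A non-empty subset of $R$ contains $j$ or is entered by an arc within $R$. So Lemma~\ref{lem:count} applies to $(B[R]\ e_j)$ with $e=1$. As $(2a)^{2^d-1}\le M^4$, Cramer's rule gives~(i), with common denominator $|\det B[R]|$.

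The set $R$ is a union of strong components, so $\det B[R]$ is the product of their determinants. Leave out the factor of $R_0$, if it occurs. What remains has absolute value at most $M^4$, and by~\eqref{eq:strong} it has no prime factor above $M$. It therefore divides $\Lambda$. As $\delta$ does not depend on $j$, this proves~(ii). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:frac}]
Fix the integer variables at optimal values, and let $x$ be an optimal vertex of the remaining linear program. The continuous variables strictly between their bounds have linearly independent columns, and all other variables are integral. So the former are given by $B^{-1}\beta$, with $B$ an invertible submatrix of $A$ and $\beta$ integral. In the dual case, apply Lemma~\ref{lem:inverse}(ii) to $B$. In the primal case, apply both parts of the lemma to $B^\intercal$. \qed
\end{proof}

For the primal algorithm we need to split an integral vector off every long real vector. Set $\tau=daM^6\Lambda$ and $\rho=M^4\tau$, so that $\rho=2^{\Oh(M)}$.

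\begin{lemma}\label{lem:round}
Let $E$ have $n$ linearly independent columns, and let $E^\intercal$ be an $(a,d)$-matrix. For every $y\in\R^n$ with $\|y\|_\infty>\rho$ there is a non-zero $g\in\Z^n$ with $Eg\sqsubseteq Ey$.
\end{lemma}
\begin{proof}
Negate rows so that $Ey\ge0$. Let $S$ be the set of rows $i$ with $(Ey)_i<\tau$. The polyhedron
\[
P=\{w\mid Ew\ge0,\ E_Sw=E_Sy\}
\]
is pointed and contains $y$. Each of its vertices has the form $B^{-1}\beta$, with $B$ an invertible submatrix of $E$ and $\|\beta\|_\infty<\tau$. By Lemma~\ref{lem:inverse}(i), the rows of $B^{-1}$ have $\ell_1$-norm at most $M^4$. So all vertices have $\ell_\infty$-norm at most $\rho$, and $P$ must be unbounded.

Take an extreme ray of the recession cone $\{w\mid Ew\ge0,\ E_Sw=0\}$. Some $n-1$ independent rows of $E$ vanish on it, and some further row is positive on it. These rows form an invertible matrix $B$, and $B^{-1}e_n$ lies on the ray. By Lemma~\ref{lem:inverse}, the vector $g=\delta\Lambda B^{-1}e_n$ is integral for some $\delta\in[M^2]$, and $\|g\|_\infty\le M^6\Lambda$.

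Each row of $E$ has at most $d$ non-zero entries. Hence $0\le(Eg)_i\le\tau\le(Ey)_i$ for $i\notin S$. For $i\in S$ we have $(Eg)_i=0$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
\emph{Dual case.} For each $\delta\in[M^2]$, scale by $\delta\Lambda$ and solve the resulting ILP by Proposition~\ref{prop:ilp}. By Theorem~\ref{thm:frac}, the best solution found is optimal, and the instance is infeasible if none is found. The coefficients are at most $aM^2\Lambda=2^{\Oh(M)}$, so this takes $2^{\Oh(2^dM)}(n+m)^{1+o(1)}$ operations.

\emph{Primal case.} Solve the linear relaxation by Proposition~\ref{prop:lp}. Passing to standard form adds one slack variable per upper bound, which raises the treedepth by at most one. The cost is within our bound, because $\log^kt\le2^{k^2+(\log\log t)^2}$. If the relaxation is infeasible, stop. Otherwise let $x^*$ be its optimum.

Suppose that \eqref{MILP} is feasible, and let $z$ be an optimum closest to $x^*$ in the $\ell_1$-norm. We show $\|z-x^*\|_\infty\le\rho$ by the exchange argument of Cook et al.~\cite{CGST}. If this fails, Lemma~\ref{lem:round} with $E=\binom{A}{I}$ gives a non-zero integral $g\sqsubseteq z-x^*$ with $Ag=0$. The point $x^*+g$ is feasible for the relaxation, so $cg\ge0$. Then $z-g$ is an optimum of \eqref{MILP} closer to $x^*$, a contradiction.

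We may thus restrict each $x_j$ to $[\lfloor x_j^*\rfloor-\rho,\lceil x_j^*\rceil+\rho]$. By Theorem~\ref{thm:frac}, the restricted instance has an optimum with all denominators at most $M^4$. This leaves $\Oh(\rho M^8)=2^{\Oh(M)}$ candidate values per variable.

Try every candidate for the root of the decomposition, and recurse independently into the subtrees of its children. Check each row when its deepest variable is set. Each variable is set at most $2^{\Oh(dM)}$ times, so the search takes $2^{\Oh(dM)}(n+m)$ operations. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:block}]
An $n$-fold matrix is an $(a,d)$-matrix with $d=r+s$, so $M=(2a)^{\Oh(1)}$. In the proof of Lemma~\ref{lem:inverse}, let $\delta$ be the product of the absolute determinants of all strong components that contain a linking row. Then $\delta\le M^{2r}$. Every other strong component lies in one block, so its determinant is at most $s!\,a^s$ in absolute value.

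Hence part~(ii) holds with this $\delta$ and with only the primes up to $s!\,a^s$ in $\Lambda$. This gives $\Lambda\le M^{4\pi(s!\,a^s)}=2^{\Oh(a^s)}$. Now run the algorithms above with $\delta\in[M^{2r}]$ and $\tau=daM^{2r+4}\Lambda$. In the primal case, note that $\binom{A}{I}$ is 2-stage stochastic whenever $A$ is. \qed
\end{proof}

\section{Continuous Parts of Unbounded Treedepth}
We now prove Theorem~\ref{thm:core}. If $X$ is empty, the instance is a linear program. So we assume that $X\ne\emptyset$ and that $G$ is connected. Then the torso is connected, and we fix a $\td$-decomposition $F$ of it of height at most $d$.

\subsection{Primal Cores}
Let the rows of $E$ be all non-zero vectors in $\{-a,\dots,a\}^X$ whose support lies on a root-leaf path of $F$. Then $E^\intercal$ is an $(a,d)$-matrix, and the unit vectors are rows of $E$. Consider the hyperplanes $\nu x=k$, where $\nu$ is a row of $E$ and $k\in\Z$. They partition $\R^X$ into relatively open \emph{cells} of $\ell_\infty$-diameter at most $1$.

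Let $\Phi(x)$ be the optimal value of the linear relaxation with the variables in $X$ fixed to $x$, or $\infty$ if that program is infeasible. The function $\Phi$ is convex, its domain is a polytope $P$, and it is continuous on $P$.

\begin{lemma}\label{lem:cells}
On each cell, $\Phi$ is affine or identically $\infty$. Moreover, if $x,x+y\in P$ and $Eg\sqsubseteq Ey$, then
\begin{equation}\label{eq:exchange}
\Phi(x+g)+\Phi(x+y-g)\le\Phi(x)+\Phi(x+y).
\end{equation}
\end{lemma}
\begin{proof}
Write $A_C=(T_C\ W_C)$, where $T_C$ has the columns in $X$ and $W_C$ those in $C$. Let
\[
\phi_C(x)=\min\{c_Cw\mid W_Cw=b_C-T_Cx,\ l_C\le w\le u_C\}.
\]
Then $\Phi(x)=c_Xx+\sum_C\phi_C(x)$, provided that $x$ satisfies its bounds and the rows supported in $X$. This proviso holds on all of a cell or on none of it.

Suppose that $\phi_C$ is finite at some point of a cell, and take an optimal basis there. It consists of a maximal invertible submatrix $B$ of $W_C$ and a choice of bound for each other variable. Its reduced costs do not depend on $x$.

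Consider the value of a basic variable, or the residual of a row outside $B$, multiplied by $\det B$. By Cramer's rule, this is an affine function of $x$ whose constant term is integral and whose coefficients are minors of $A_C$ up to sign. These coefficients vanish outside the neighborhood of $C$, which is a clique of the torso. So the linear part is zero or a row of $E$. The basis therefore stays feasible, and hence optimal, on the whole cell. This proves the first claim.

It follows that every face of $P$ is a finite union of cells, and so has the same affine hull as one of them. Consequently $P$ is an intersection of half-spaces whose normals are rows of $E$. Put $h=y-g$. Every row $\nu$ of $E$ satisfies $(\nu g)(\nu h)\ge0$. Thus, for $s,t\in[0,1]$, the number $\nu(x+sg+th)$ lies between $\nu x$ and $\nu(x+y)$. So $\psi(s,t)=\Phi(x+sg+th)$ is finite on the unit square.

The function $\psi$ is convex and piecewise affine. It breaks only along finitely many lines $\alpha s+\beta t=\gamma$ with $\alpha,\beta\ge0$. Fix a generic $s$ and increase $t$. On crossing such a line, the gradient changes by a multiple of $(\alpha,\beta)$ by continuity, and this multiple is non-negative by convexity. Hence $\partial_s\psi$ is non-decreasing in $t$. Integrating over $s$ and using continuity gives $\psi(1,0)-\psi(0,0)\le\psi(1,1)-\psi(0,1)$, which is~\eqref{eq:exchange}. \qed
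\end{proof}

\begin{proof}[of Theorem~\ref{thm:core}, primal case]
Compute a minimizer $x^*$ of $\Phi$ by linear programming. Suppose that the instance is feasible. Among the minimizers of $\Phi$ subject to the integrality constraints, let $z$ be closest to $x^*$ in the $\ell_1$-norm. If $\|z-x^*\|_\infty>\rho$, take $g$ from Lemma~\ref{lem:round} with $y=z-x^*$. Then $g\sqsubseteq y$, and~\eqref{eq:exchange} gives $\Phi(z-g)\le\Phi(z)$. This contradicts the choice of $z$.

On the closure of the cell of $z$, the integer variables are constant and $\Phi$ is affine. So some vertex of this closure is optimal as well, and it lies within distance $\rho+1$ of $x^*$. It has the form $B^{-1}\beta$, with $B$ a submatrix of $E$ and $\beta$ integral. By Lemma~\ref{lem:inverse}(i), its denominators are at most $M^4$.

Now search along $F$ as in the proof of Theorem~\ref{thm:main}. Each $\phi_C$ depends only on variables on one root-leaf path. We evaluate it by linear programming when the deepest of them is set. \qed
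\end{proof}

\subsection{Dual Cores}
Let $x_C$ be the variables met by the component $C$. They are continuous, and distinct components have disjoint sets of variables. Let $x_0$ be the remaining variables, and let $A_X$ consist of the rows in $X$. Write $A_C=\binom{T_C}{W_C}$, where $T_C$ has the rows in $X$ and $W_C$ those in $C$. The non-zero rows of $T_C$ lie on a root-leaf path of $F$. Put $P_C=\{w\mid W_Cw=b_C,\ l_C\le w\le u_C\}$.

By Cramer's rule and Laplace expansion, every support-minimal non-zero vector in $\ker W_C$ has a positive multiple $g$ such that the non-zero entries of $g$ and of $T_Cg$ are minors of $A_C$ up to sign. We call such a $g$ a \emph{circuit}. The idea is to treat the vectors $T_Cg$ as columns of an $(a,d)$-matrix.

\begin{lemma}\label{lem:corefrac}
A feasible instance has an optimum $x$ such that $\delta\Lambda^2x$ is integral for some $\delta\in[M^2]$.
\end{lemma}
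\begin{proof}
Fix the integer variables at optimal values, and let $x$ be an optimal vertex of the remaining linear program. Let $v_C$ be a vertex of the smallest face of $P_C$ that contains $x_C$. Then $\Lambda v_C$ is integral, because the minors of $W_C$ are bounded by $a$. The directions of this face are the vectors of $\ker W_C$ that vanish wherever $x_C$ is at a bound. They have a basis of circuits $g_{C,i}$, so $x_C=v_C+\sum_i\theta_{C,i}g_{C,i}$.

Let $\theta$ collect all $\theta_{C,i}$, together with the continuous variables of $x_0$ that lie strictly between their bounds. The rows in $X$ then read $A'\theta=\beta$, where $\Lambda\beta$ is integral. The columns of $A'$ are the vectors $T_Cg_{C,i}$ and some columns of $A_X$, so $A'$ is an $(a,d)$-matrix. They are independent, since otherwise $x$ could move in two opposite directions. Lemma~\ref{lem:inverse}(ii) shows that $\delta\Lambda^2\theta$ is integral for some $\delta\in[M^2]$, and hence so is $\delta\Lambda^2x$. \qed
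\end{proof}

We combine this with augmentation by steps whose lengths are powers of two, as in~\cite{EHKKLO}. Collecting fractional parts in one remainder vector is a device also used in~\cite{BKLO}.

\begin{proof}[of Theorem~\ref{thm:core}, dual case]
For each $\delta\in[M^2]$, scale by $N=\delta\Lambda^2$. This leaves the pieces unchanged, and we keep our notation for the scaled instance. Call a solution of its relaxation \emph{admissible} if $x_0$ and all $T_Cx_C$ are integral. Admissible points give solutions of \eqref{MILP}. By Lemma~\ref{lem:corefrac}, it suffices to find a best admissible point for every $\delta$.

Let $a'=aN(2a+1)^d$ and $\Gamma=a'(2a'+1)^{2^d-1}=2^{\Oh(2^dM)}$. A \emph{step of length $\lambda$} leads from an admissible $x$ to an admissible $x'$ such that $(x_0'-x_0)/\lambda$ and all $T_C(x_C'-x_C)/\lambda$ are integral vectors of $\ell_\infty$-norm at most $\Gamma$.

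\emph{Finding a best step of a given length.} For each $C$ there are at most $(2\Gamma+1)^d$ candidates $v$ for $T_C(x_C'-x_C)/\lambda$. For each of them, compute an optimal vertex of
\[
\min\{c_Cw\mid w\in P_C,\ T_Cw=T_Cx_C+\lambda v\}.
\]
For each feasible candidate, introduce a binary variable with column $v$ and this optimal cost. Add one row per $C$ that selects exactly one candidate. Together with the variables $(x_0'-x_0)/\lambda$, and right-hand side $0$ on $X$, this is an ILP with dual treedepth at most $d+1$ and coefficients at most $\Gamma$. Proposition~\ref{prop:ilp} solves it in time $2^{\Oh(4^dM)}\poly(|I|)$.

\emph{Progress.} Let $x^*$ be a best admissible point, suppose $cx>cx^*$, and put $y=x^*-x$. Each $y_C$ is a positive combination of circuits that are sign-compatible with it, with at most as many terms as $y_C$ has entries. Group the terms by their image under $T_C$. This gives $y_C=\sum_v\mu_vh_v$, where $h_v$ is a convex combination of circuits and $T_Ch_v=v$. There are at most $(2a+1)^d$ groups. Let
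\[
h_*=\sum_v(\mu_v-\lfloor\mu_v\rfloor)h_v .
\]
The vector $T_Ch_*$ is integral because $T_Cy_C$ is, and $\|T_Ch_*\|_\infty\le a'$.

Let the columns of $H$ be the vectors $h_v$ and $h_*$ of all components, padded with zeros, and one signed unit vector for each non-zero entry of $y_0$. There are at most $2n$ columns. All are sign-compatible with $y$ and lie in the kernel of the rows outside $X$. We have $y=H\eta$ for an integral $\eta\ge0$, and $\|\eta\|_\infty\le\|u-l\|_1$ because $\|h_v\|_1\ge1$. Moreover, $A_XH$ is an $(a',d)$-matrix with $\eta$ in its kernel.

Decompose $\eta$ by Proposition~\ref{prop:graver}. One of the at most $4n$ terms $\kappa g$ satisfies $\kappa\,cHg\le cy/(4n)$. Let $\lambda$ be the largest power of two with $\lambda\le\kappa$. The point $x+\lambda Hg$ lies coordinatewise between $x$ and $x^*$, and it is reached by a step of length $\lambda$. So the best step over all powers of two up to $\|u-l\|_1$ closes at least a $1/(8n)$ fraction of the gap $cx-cx^*$.

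\emph{Termination and start.} The vertices computed above are determined by submatrices of $A_C$ and integral right-hand sides. So after every step $\Lambda x$ is integral, and we may assume the same of $x^*$. The gap is then $0$ or at least $1/\Lambda$, so $\poly(M,|I|)$ steps suffice.

To find a first admissible point, put $x_0$ at its lower bounds and each $x_C$ at a vertex of $P_C$. These vertices are integral, as $\Lambda$ divides $N$. If some $P_C$ is empty, the instance is infeasible. Absorb the residual of each row in $X$ by an integer slack variable ranging between $0$ and that residual. Then minimize the total absolute slack by the method just described. The minimum is $0$ exactly if an admissible point exists. \qed
\end{proof}

\section{Hardness Results}
Both constructions use the same primes. Given $a\ge2$ and $s\ge1$, let $Q=a+a^2+\dots+a^s$, so that $a^s\le Q<2a^s$. Let $\mathcal P$ be the set of primes in $(Q/2,Q]$. Each $p\in\mathcal P$ can be written with \emph{positive} digits as
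\begin{equation}\label{eq:digits}
p=\sum_{i=0}^{s-1}p_ia^i,\qquad p_i\in[a].
\end{equation}
Indeed, $0\le p-Q/a\le a^s-1$, so we can expand $p-Q/a$ in base $a$ and add $1$ to each digit. We also use that a path on $s-1$ vertices has treedepth $\lceil\log_2s\rceil$.

\subsection{Instances with Large Denominators}
\begin{proof}[of Lemma~\ref{lem:highfrac}]
Let $s=2^{d-2}$. For each $p\in\mathcal P$, take variables $y_{p,0},\dots,y_{p,s-1}$ with the rows $y_{p,i}=ay_{p,i-1}$ for $i\in[s-1]$ and the row $\sum_ip_iy_{p,i}=1$. They force $y_{p,i}=a^i/p\le1$. Add the linking row $x=\sum_py_{p,0}$, and let all variables range between $0$ and $|\mathcal P|$. The denominator of $x$ is $\prod_{p\in\mathcal P}p=2^{\Omega(a^s)}$. Deleting the linking row and then the last row of each block leaves paths on $s-1$ vertices, so $\td_D(A)\le d$. \qed
\end{proof}

\subsection{The Limits of the Parameter Dependence}
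\begin{proof}[of Theorem~\ref{thm:hard}]
\emph{A sparse system.} For a variable of the formula with $h$ occurrences, take binary variables $w_0,\dots,w_h,o_1,\dots,o_h$ and the equations $2w_{j-1}-w_j-o_j=0$ for $j\in[h]$. They force all these variables to be equal. For each clause, take two new binary variables $v,v'$ and the equation
\[
\ell_1+\ell_2+\ell_3-1-v-v'=0 .
\]
Here each literal $\ell_i$ is $o_j$ or $1-o_j$ for its own copy $o_j$. We obtain $4k$ equations $e=0$ that have a binary solution exactly if the formula is satisfiable. Each variable occurs in at most two of them, with coefficients of absolute value at most $2$. On binary points, $|e|\le3$.

\emph{A single equation.} Let $t=\lfloor\log_4(Q/2)\rfloor$. For large $Q$, Chebyshev's estimate gives $t|\mathcal P|=\Omega(Q)$. So we can choose $a\ge2$ with $a^s=\Oh(k)$ and $t|\mathcal P|\ge4k$. Assign distinct pairs $(p(e),j(e))\in\mathcal P\times\{0,\dots,t-1\}$ to the equations, and consider
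\begin{equation}\label{eq:single}
\sum_{p\in\mathcal P}\frac{S_p}{p}=0,\qquad\text{where } S_p=\sum_{e:\,p(e)=p}4^{j(e)}e .
\end{equation}
On binary points, this is equivalent to the system. Indeed, \eqref{eq:single} implies that $p$ divides $S_p$ for every $p$. As $|S_p|<4^t<p$, we get $S_p=0$. Reducing modulo $4$ repeatedly shows that every $e$ vanishes.

If a variable $\xi$ has a second occurrence, write it there as $1-(1-\xi)$. Collect all constants into terms $\gamma_p/p$. The number $\gamma_p$ is the value of $S_p$ when first occurrences are set to $0$ and second occurrences to $1$, so $|\gamma_p|<4^t$. Multiply each term $\gamma_p/p$ by a new variable that is fixed to $1$ by its bounds. Now \eqref{eq:single} has the form
\begin{equation}\label{eq:switch}
\sum_\xi\Big(\alpha\,\frac{\xi}{p}+\alpha'\,\frac{1-\xi}{p'}\Big)=0 ,
\end{equation}
where $p,p'\in\mathcal P$ and $\alpha,\alpha'\in\Z$ depend on $\xi$. For a variable with only one occurrence we put $\alpha'=0$ and $p'=p$. Since $|\alpha|,|\alpha'|<4^t<a^s$, we can write $\alpha=\sum_{i<s}\alpha_ia^i$ and $\alpha'=\sum_{i<s}\alpha_i'a^i$ with integers $|\alpha_i|,|\alpha_i'|<a$.

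\emph{The program.} Each binary variable $\xi$ gets a block with continuous variables $0\le y_i,y_i'\le1$ for $0\le i<s$. With the digits from~\eqref{eq:digits}, abbreviate $Y=\sum_ip_iy_i$ and $Y'=\sum_ip_i'y_i'$. The block has the $s$ rows
\begin{align}
y_i-y_i'&=a\,(y_{i-1}-y_{i-1}')\qquad(i\in[s-1]),\label{eq:chain}\\
Y-Y'&=2\xi-1.\label{eq:mainrow}
\end{align}
The linking row is $\sum_\xi\sum_i(\alpha_iy_i+\alpha_i'y_i')=0$, and the objective is $\sum_\xi(Y+Y')$. All input numbers have absolute value at most $a$. Deleting the linking row and then the rows~\eqref{eq:mainrow} leaves paths on $s-1$ vertices, so $\td_D(A)\le2+\lceil\log_2s\rceil$.

Each block costs $Y+Y'\ge|Y-Y'|=1$, with equality exactly if $(Y,Y')=(\xi,1-\xi)$. Suppose that equality holds and $\xi=1$. The digits $p_i'$ are positive, so $Y'=0$ forces $y'=0$. Then~\eqref{eq:chain} gives $y_i=a^iy_0$, and $Y=1$ gives $y_0=1/p$. The case $\xi=0$ is symmetric. So a block of cost $1$ satisfies
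\[
y_i=a^i\,\frac{\xi}{p},\qquad y_i'=a^i\,\frac{1-\xi}{p'} .
\]
Conversely, these values satisfy the rows and bounds of the block at cost $1$. With them, the linking row becomes~\eqref{eq:switch}. Hence the formula is satisfiable exactly if the program has a solution whose cost is at most the number of blocks. \qed
\end{proof}

\begin{remark}
In Theorem~\ref{thm:core}, the bound on the minors of the pieces cannot be weakened to a bound on their entries. The reduction above remains polynomial with $a=2$ and $s=\log_2k+\Oh(1)$. The linking row and the rows~\eqref{eq:mainrow} then form a dual core whose torso is a star. So the weakened problem is NP-hard already for $a=d=2$.
\end{remark}

\end{document}
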